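# A Short Convergence Proof for the Contrastive Divergence Algorithm Based on a Cumulative Sum with Resets

Claude

*Autonomous unpublished manuscript*

Ma and Wang gave conditions under which the Contrastive Divergence algorithm converges with probability 1. Their proof, like the standard proofs for stochastic gradient methods, rests on the supermartingale convergence theorem. This paper gives a short, self-contained proof under the same conditions. We subtract from the objective function a cumulative sum that is reset whenever it leaves a small interval, and one quadratic inequality shows that the difference is eventually monotone. No martingale convergence theorem, upcrossing inequality, maximal inequality, or stopping time is used. We also recover the convergence theorems for the gradient method with errors and for Restricted Boltzmann Machines, and we prove that the gradient tends to zero.

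## 1. Introduction

Restricted Boltzmann Machines (RBMs) are usually trained by the Contrastive Divergence (CD) algorithm of Hinton [1], which replaces an intractable expectation by the outcome of a short Gibbs chain. The resulting gradient estimate is biased, and several authors have examined the consequences. Bengio and Delalleau [2] analyzed the bias, and Fischer and Igel [3] bounded it for binary RBMs. Sutskever and Tieleman [4] showed that regularized CD can cycle. Yuille [5] obtained convergence conditions from stochastic approximation. For exponential families, Jiang et al. [6] studied consistency and Glaser et al. [7] obtained rates. Ma and Wang [8, Theorem 3] proved that, for smooth models with hidden variables, the log-likelihood converges when the sampling error is at most a multiple of the learning rate.

The proof in [8] has three layers. CD is written as a gradient method with errors in the sense of Bertsekas and Tsitsiklis [9]. A descent inequality is derived for such methods. Convergence is then quoted from a supermartingale lemma of the type due to Robbins and Siegmund [10]. The simplest earlier approach known to us applies that lemma directly to the descent inequality; see [11, Theorem 4.2.3] for a recent account for stochastic gradient descent. The difficulty then lies in the quoted lemma, which is reduced to Doob's convergence theorem. That theorem is usually proved either by counting upcrossings between stopping times or by combining a decomposition with a maximal inequality and the Cauchy criterion (see [12]).

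In this paper, we replace that whole chain by one elementary inequality, (8) below. The complete proof of the main theorem consists of Lemma 1 and Section 3.2. It uses the mean value theorem, the basic rules of conditional expectation, and the first Borel–Cantelli lemma.

The statement of Lemma 1 follows from classical martingale theory, and the descent inequality is standard. The contribution is the direct proof, which we have not seen elsewhere, although its ingredients are old. The auxiliary sequence is the recursion of Lindley [13], or the cumulative sum of Page [14], restarted after each alarm. Squaring this recursion is a device of Kingman [15]. Closest in spirit are the martingale jump inequality of Pisier and Xu [16], which counts large moves by a sum of squares, and the pathwise proofs of Doob's inequalities by Acciaio et al. [17].

Section 2 fixes the notation. Section 3 proves the main theorem and its complements, Section 4 treats RBMs, and Section 5 concludes.

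## 2. Contrastive Divergence Learning Algorithm

We work in the setting of [8]. The visible variable $x$ and the hidden variable $h$ are discrete, the parameter is $w\in\mathbb R^d$, and

$$p(x,h;w)=\frac{e^{-E(x,h;w)}}{Z(w)},\qquad p(x;w)=\sum_h p(x,h;w). \tag{1}$$

For a training example $x^{(0)}$, the objective function is

$$f(w)=-\log p(x^{(0)};w)\ge 0. \tag{2}$$

All gradients are taken with respect to $w$. Put $\varphi(x;w)=\sum_h p(h\mid x;w)\nabla E(x,h;w)$. Then

$$\nabla f(w)=\varphi(x^{(0)};w)-\sum_{x,h}p(x,h;w)\nabla E(x,h;w). \tag{3}$$

For infinite state spaces, the termwise differentiation in (3) is a standing assumption, as in [8].

The algorithm starts from a fixed $w_0$ and uses learning rates $\gamma_t\ge0$. At update $t$, it runs $k$ steps of the blocked Gibbs sampler with parameter $w_t$, starting from $x^{(0)}$ and ending at $x^{(k)}$. It then sets

$$w_{t+1}=w_t+\gamma_t g_t,\qquad g_t=\varphi(x^{(k)};w_t)-\varphi(x^{(0)};w_t). \tag{4}$$

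Let $\mathcal F_t$ be the history before this Gibbs run, and write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The number $k$ may depend on $t$ and on the history. Let $p_k(x,h;w_t)=\mathbb P(x^{(k)}=x\mid\mathcal F_t)\,p(h\mid x;w_t)$. By (3) and (4),

$$\mathbb E_t g_t+\nabla f(w_t)=\sum_{x,h}\big[p_k(x,h;w_t)-p(x,h;w_t)\big]\nabla E(x,h;w_t). \tag{5}$$

As in [8], convergence of the algorithm means that $f(w_t)$ has a finite limit with probability 1. Section 4.2 shows that the parameters themselves need not converge.

## 3. Convergence of CD Algorithm

We first prove a convergence lemma and then apply it to CD. Theorem 2 is included only to show that the general theorem of [8] also follows from the lemma. It is not used afterwards.

### 3.1. Cumulative Sums with Resets and Convergence Theorem

**Lemma 1.** *Let $X_t\ge0$ be random variables adapted to increasing $\sigma$-fields $\mathcal F_t$, and let $\Delta_t=X_{t+1}-X_t$. Suppose that there are random variables $e_t\ge0$ such that*

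$$\mathbb E_t\Delta_t\le e_t,\qquad \sum_t\mathbb E\big[e_t+\Delta_t^2\big]<\infty. \tag{6}$$

*Then $X_t$ has a finite limit with probability 1.*

*Proof.* Fix $\varepsilon>0$. Define $D_0=0$ and

$$D_{t+1}=\begin{cases}D_t+\Delta_t,&\text{if }0\le D_t+\Delta_t\le\varepsilon,\\ 0,&\text{otherwise.}\end{cases} \tag{7}$$

Let $B_t$ be the event $\{D_t+\Delta_t>\varepsilon\}$. Whether $D_t+\Delta_t$ lies below, in, or above $[0,\varepsilon]$, we have

$$D_{t+1}^2+\varepsilon^2\mathbf 1_{B_t}\le (D_t+\Delta_t)^2. \tag{8}$$

Since $D_t$ is $\mathcal F_t$-measurable and lies in $[0,\varepsilon]$, we have $\mathbb E_t[D_t\Delta_t]\le\varepsilon e_t$. Taking expectations in (8) gives

$$\varepsilon^2\,\mathbb P(B_t)\le \mathbb E[D_t^2]-\mathbb E[D_{t+1}^2]+\mathbb E\big[2\varepsilon e_t+\Delta_t^2\big]. \tag{9}$$

The first two terms on the right telescope, so $\sum_t\mathbb P(B_t)<\infty$. With probability 1, only finitely many $B_t$ occur.

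When $B_t$ does not occur, $D_{t+1}\ge D_t+\Delta_t$, that is,

$$X_{t+1}-D_{t+1}\le X_t-D_t. \tag{10}$$

Thus $X_t-D_t$ is eventually nonincreasing. It is at least $-\varepsilon$, so it has a finite limit $\ell$, and

$$\ell\le\liminf X_t\le\limsup X_t\le\ell+\varepsilon.$$

Taking $\varepsilon=1,\frac12,\frac13,\dots$ finishes the proof. □

We need one fact from calculus. If $\nabla f$ is Lipschitz with constant $L$, the mean value theorem gives

$$\big|f(w+z)-f(w)-\nabla f(w)^Tz\big|\le L\|z\|^2. \tag{11}$$

**Theorem 2** ([8, Theorem 2]). *Let $f\ge0$ be any function on $\mathbb R^d$ with $L$-Lipschitz gradient. Let $w_{t+1}=w_t+\gamma_t(s_t+v_t)$, where $w_t$ and $s_t$ are $\mathcal F_t$-measurable, and put $a_t=\|\nabla f(w_t)\|$. Assume that, for constants $c_1,c_2>0$ and $q_1,q_2,A\ge0$,*

1. *$c_1a_t^2\le-\nabla f(w_t)^Ts_t$ and $\|s_t\|\le c_2(1+a_t)$;*
2. *$\|\mathbb E_tv_t\|\le\gamma_t(q_1+q_2a_t)$ and $\mathbb E_t\|v_t\|^2\le A(1+a_t^2)$;*
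3. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.*

*Then $f(w_t)$ has a finite limit with probability 1.*

In [8], the first inequality is misprinted with $\|f(w_t)\|$ in place of $a_t$. The proof there uses the form above.

*Proof.* Write $f_t=f(w_t)$. Since $\nabla f$ grows at most linearly, induction gives $\mathbb E\|w_t\|^2<\infty$, and hence $\mathbb Ef_t<\infty$. By (11) and conditions 1 and 2, there is a constant $K$ with

$$\mathbb E_tf_{t+1}-f_t\le-c_1\gamma_ta_t^2+K\gamma_t^2(1+a_t^2). \tag{12}$$

After discarding finitely many indices, $K\gamma_t\le c_1$, so the right side is at most $K\gamma_t^2$. In particular, $\sup_t\mathbb Ef_t<\infty$.

We use a familiar bounded change of variable: $u_t=e^{-f_t}\in(0,1]$ and $X_t=1-u_t$. The increments $\Delta_t=u_t-u_{t+1}$ satisfy

$$\Delta_t\le u_t(f_{t+1}-f_t),\qquad \Delta_t^2=u_{t+1}^2-u_t^2+2u_t\Delta_t, \tag{13}$$

where the inequality comes from $1-e^{-y}\le y$. The inequality gives $\mathbb E_t\Delta_t\le K\gamma_t^2$. The identity then gives $\sum_t\mathbb E[\Delta_t^2]\le1+2K\sum_t\gamma_t^2$. By Lemma 1, $f_t$ has a limit in $[0,\infty]$ with probability 1, and Fatou's lemma shows that the limit is finite. □

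### 3.2. Convergence of CD

The CD direction is bounded, so Lemma 1 applies to $f(w_t)$ itself. This gives the main theorem.

**Theorem 3** ([8, Theorem 3]). *Let $f$ be given by (2) and $w_t$ by (4). Assume that, for positive constants $L$, $c$, and $G$,*

1. *$\|\nabla f(w)-\nabla f(\overline w)\|\le L\|w-\overline w\|$ for all $w,\overline w$;*
2. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*
3. *for every $t$, $\sum_{x,h}|p_k(x,h;w_t)-p(x,h;w_t)|\le c\gamma_t$, and $\|\nabla E(x,h;w_t)\|\le G$ for all $x,h$.*

*Then $f(w_t)$ has a finite limit with probability 1.*

*Proof.* By (3) and (4), each of $\nabla f(w_t)$ and $g_t$ is a difference of two averages of vectors of norm at most $G$. Together with (5), this gives

$$\|\nabla f(w_t)\|\le2G,\qquad\|g_t\|\le2G,\qquad\|\mathbb E_tg_t+\nabla f(w_t)\|\le cG\gamma_t. \tag{14}$$

By (11), the increment $\Delta_t=f(w_{t+1})-f(w_t)$ differs from $\gamma_t\nabla f(w_t)^Tg_t$ by at most $4LG^2\gamma_t^2$. With $K=(2c+4L)G^2$, it follows that

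$$|\Delta_t|\le4G^2\gamma_t(1+L\gamma_t),\qquad \mathbb E_t\Delta_t\le K\gamma_t^2-\gamma_t\|\nabla f(w_t)\|^2. \tag{15}$$

Since $\sum_t\gamma_t^2<\infty$, condition (6) holds with $X_t=f(w_t)$ and $e_t=K\gamma_t^2$. Lemma 1 gives the result. □

### 3.3. Choice of the Learning Rate

An update with $\gamma_t=0$ changes nothing, so no bound on its sampling error is needed. The harmonic learning rate therefore gives the following special case.

**Corollary 4** ([8, Corollary 4]). *Let $\gamma_0=0$ and $\gamma_t=1/t$ for $t\ge1$. If conditions 1 and 3 of Theorem 3 hold, the latter for $t\ge1$, then the CD algorithm converges.*

The same proof tolerates larger sampling errors. If the bound $c\gamma_t$ in condition 3 is replaced by numbers $\beta_t$ with $\sum_t\gamma_t\beta_t<\infty$, we take $e_t=2G^2\gamma_t\beta_t+4LG^2\gamma_t^2$.

### 3.4. Consistency of CD

It is asserted in [8, Section 3.4] that every limit point of $w_t$ is stationary. We prove this as well, and here the condition $\sum_t\gamma_t=\infty$ is used for the first time. Results of this kind are known for gradient methods [9]. The proof below is a discrete form of the cubing device used for Barbălat-type lemmas [18, 19].

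**Theorem 5.** *Under the conditions of Theorem 3, with probability 1, $\nabla f(w_t)\to0$ and every limit point of $w_t$ is a stationary point of $f$.*

*Proof.* Put $a_t=\|\nabla f(w_t)\|$. Taking expectations in (15), summing, and using $f\ge0$, we get

$$\mathbb E\sum_t\gamma_ta_t^2\le f(w_0)+K\sum_t\gamma_t^2<\infty. \tag{16}$$

Let $\delta_t=a_{t+1}-a_t$. By (14) and the Lipschitz condition, $a_t\le2G$ and $|\delta_t|\le2LG\gamma_t$. Hence

$$|a_{t+1}^3-a_t^3|=\big|3a_t^2\delta_t+(2a_t+a_{t+1})\delta_t^2\big|\le6LG\gamma_ta_t^2+24L^2G^3\gamma_t^2. \tag{17}$$

The right side is summable with probability 1, so $a_t$ converges. The limit is zero, because $\sum_t\gamma_ta_t^2<\infty$ while $\sum_t\gamma_t=\infty$. Continuity of $\nabla f$ gives the statement about limit points. □

## 4. Convergence of CD Algorithm for RBMs

We now check the conditions of Theorem 3 for RBMs whose units take finitely many values.

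### 4.1. Convergence Conditions for RBMs

An RBM with $m$ visible and $n$ hidden units has energy

$$E(x,h;w)=-\sum_{i,j}w_{ij}h_ix_j-\sum_jb_jx_j-\sum_ib_i'h_i=-w^T\psi(x,h). \tag{18}$$

Here $w$ lists the weights and biases, and $\psi$ lists the corresponding terms $h_ix_j$, $x_j$, and $h_i$.

**Theorem 6** ([8, Theorem 5]). *The CD algorithm for such an RBM converges if*

1. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*
2. *$\sum_{x,h}|p_k(x,h;w_t)-p(x,h;w_t)|\le c\gamma_t$ for all $t$ and some constant $c>0$.*

*Proof.* Choose $G>0$ with $\|\psi(x,h)\|\le G$ for all $x,h$. Then $\|\nabla E\|\le G$. The Hessian of a log-partition function is a covariance matrix, so

$$\nabla^2f(w)=\operatorname{Cov}_w(\psi)-\operatorname{Cov}_w(\psi\mid x=x^{(0)}). \tag{19}$$

For a unit vector $u$, the number $u^T\nabla^2f(w)u$ is thus a difference of two variances, each in $[0,G^2]$. Hence $\nabla f$ is Lipschitz with constant $G^2$, and Theorem 3 applies. □

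The choice $\gamma_0=0$, $\gamma_t=1/t$ gives [8, Corollary 6].

### 4.2. The Number of Gibbs Steps

Suppose that all units take values in $\{0,1\}$. This is the setting of the bound of Fischer and Igel [3] on which [8, Theorem 7] relies. Let

$$\alpha(w)=\max\Big\{\max_{j,h}\Big|b_j+\sum_iw_{ij}h_i\Big|,\ \max_{i,x}\Big|b_i'+\sum_jw_{ij}x_j\Big|\Big\}. \tag{20}$$

This is the quantity called $a$ in [8].

**Theorem 7** ([8, Theorem 7]). *The CD algorithm for a binary RBM converges if*

1. *$\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$;*
2. *for some constant $c>0$, the number $k\ge1$ of Gibbs steps at update $t$ satisfies $\big(1-e^{-(m+n)\alpha(w_t)}\big)^k\le c\gamma_t$.*

*Proof.* We use Doeblin's classical argument. Write $\alpha=\alpha(w_t)$. Given $h$, the visible units are independent, and each takes either value with probability at least $1/(1+e^{\alpha})\ge e^{-\alpha}/2$. The transition kernel of the visible chain is therefore a mixture of the uniform distribution, with weight $e^{-m\alpha}$, and another kernel. So it contracts the $\ell^1$ distance between distributions by the factor $1-e^{-m\alpha}$.

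The distribution $p(x;w_t)$ is invariant for this chain, and $p_k$ and $p$ have the same conditional law of $h$ given $x$. Hence

$$\sum_{x,h}|p_k(x,h;w_t)-p(x,h;w_t)|\le2(1-e^{-m\alpha})^k\le2c\gamma_t. \tag{21}$$

Theorem 6 applies with the constant $2c$. □

For a binary RBM, $|\partial f/\partial b_j|$ is the model probability that $x_j\ne x_j^{(0)}$, which is always positive. So $f$ has no stationary point, and under the conditions of Theorem 7, Theorem 5 forces $\|w_t\|\to\infty$ with probability 1. The conclusion of Theorem 3 therefore cannot be strengthened to convergence of the parameters.

## 5. Conclusions

We have proved the convergence theorem of Ma and Wang under its original conditions and without martingale convergence theory. For every $\varepsilon>0$, inequality (8) places the objective values within $\varepsilon$ of an eventually nonincreasing sequence, and convergence follows. The same lemma gives the theorem on gradient methods with errors. Short calculations give the stationarity of limit points and the convergence conditions for RBMs.
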